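# A Large-Update Kernel-Function Method for CQSDO with $O((\sqrt n+\sqrt\kappa)\log\frac n\epsilon)$ Newton Steps under a $\kappa$-Approximation of the Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract** Guerra and Achache proved that a large-update interior point method solves convex quadratic semidefinite optimization (CQSDO) in $O(\sqrt n\log n\log\frac n\epsilon)$ iterations, each with a Newton matrix that contains the quadratic operator $Q$. We give a large-update method whose Newton matrices contain only a known operator $M$ with $M\preceq Q\preceq\kappa M$. From a strictly feasible, well-centered starting point it needs $O(\sqrt n\log\frac n\epsilon)$ iterations, with one factorization each, whatever the value of $\kappa$. The whole run uses $O(\sqrt\kappa\log\frac n\epsilon)$ evaluations of $Q$ and $O((\sqrt n+\sqrt\kappa)\log\frac n\epsilon)$ solves with the factorized matrices. Thus the product $\sqrt n\sqrt\kappa$ of the usual preconditioned approach becomes a sum. The bounds extend to nonquadratic objectives with the same curvature bounds. For deterministic methods, the number of evaluations has optimal order when $\kappa\ge4$, $\epsilon\le\kappa^{-4}$ and $\sqrt\kappa\log\frac n\epsilon=O(n^2)$.

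**Keywords** Convex quadratic semidefinite optimization, Kernel function, Large-update algorithms, Preconditioning, Acceleration, Complexity of algorithms

**AMS 2010 subject classifications** 65K05, 90C22, 90C25, 90C51.

## 1. Introduction

Write $\mathbf S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\mathrm{Tr}(AB)$. We study the convex quadratic semidefinite optimization (CQSDO) problem

$$(\mathcal P)\qquad p^*=\inf_X\Big\{f(X):=C\bullet X+\tfrac12X\bullet Q(X)\ :\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\Big\},$$

together with its dual

$$(\mathcal D)\qquad\sup_{X,y,Z}\Big\{b^\top y-\tfrac12X\bullet Q(X)\ :\ \sum_{i=1}^my_iA_i-Q(X)+Z=C,\ Z\succeq0\Big\}.$$

The matrices $A_i\in\mathbf S^n$ are linearly independent, and $Q$ is a self-adjoint positive semidefinite operator on $\mathbf S^n$.

Large-update interior point methods (IPMs) reduce the barrier parameter by a constant factor and then recenter. Peng, Roos and Terlaky [17] and Bai, El Ghami and Roos [5] based the recentering on a *kernel function*: a twice differentiable $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$, which tends to infinity at both ends. Their approach was carried over to CQSDO in [22, 23]. Zhang [24] obtained $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ iterations with an exponential kernel. Guerra and Achache [9] added a parameter to that kernel and proved the bound

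$$O\Big(\sqrt n\,\log n\,\log\frac n\epsilon\Big).$$

The order $\sqrt n\log\frac n\epsilon$ is attained by small-update methods for CQSDO [1, 6]. For linear complementarity and linear semidefinite optimization (SDO), it is also attained by wide-neighborhood methods [2, 14].

In these bounds for CQSDO, every iteration solves a Newton system that contains $Q$. For general $Q$ this is a dense system of order $m+n(n+1)/2$, which is the main obstacle in computations [19]. The system is much cheaper for simple operators, such as a multiple of the identity [20]. It is therefore natural to work with a simple self-adjoint operator $M\succeq0$ such that

$$M\preceq Q\preceq\kappa M,\qquad\kappa\ge1,\tag{1}$$

and to access $Q$ only through evaluations $W\mapsto Q(W)$.

There are two standard ways to do this. One solves each Newton system by a preconditioned iterative method (see [8, 19] for inexact IPMs). The other runs an accelerated projected gradient method [16] in the metric of $M$ and computes each projection by an IPM. Both nest one loop inside another, so their standard bounds multiply. Table 1 compares the counts. Its fourth and fifth rows are these products, and $\tilde O$ hides logarithmic factors.

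| Method | Operator in the Newton matrix | Factorizations | Evaluations of $Q$ | Solves |
|---|---|---|---|---|
| Large-update [24] | $Q$ | $O(\sqrt n\log^2n\log\frac n\epsilon)$ | $Q$ explicit | one per factorization |
| Large-update [9] | $Q$ | $O(\sqrt n\log n\log\frac n\epsilon)$ | $Q$ explicit | one per factorization |
| Small-update [1, 6] | $Q$ | $O(\sqrt n\log\frac n\epsilon)$ | $Q$ explicit | one per factorization |
| Conjugate gradients inside an IPM | $M$ | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt{n\kappa})$ | $\tilde O(\sqrt{n\kappa})$ |
| IPM inside an accelerated method | $M$ | $\tilde O(\sqrt{n\kappa})$ | $\tilde O(\sqrt\kappa)$ | $\tilde O(\sqrt{n\kappa})$ |
| Theorem 4.4 | $M$ | $O(\sqrt n\log\frac n\epsilon)$ | $O(\sqrt\kappa\log\frac n\epsilon)$ | $O((\sqrt n+\sqrt\kappa)\log\frac n\epsilon)$ |

Table 1. Total counts for CQSDO from a strictly feasible, well-centered starting point.

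In this paper we merge the two loops, using the parametric kernel function

$$\psi(t)=\frac{t^2-1}2-\log t+\frac q3\Big(\frac1t-1\Big)_+^3,\qquad t>0,\quad q\ge1,\tag{2}$$

with $q$ of order $\sqrt n$. From any starting point admitted in [9], we obtain the following.

- Given $M$ and $\kappa$ satisfying (1), the last row of Table 1 holds (Theorem 4.4). The choice $M=Q$ is always possible and removes the factor $\log n$ from the bound of [9]. The main point is that the order of the number of Newton solves stays the same when $Q$ is replaced by an operator that is wrong by a factor as large as $n$.
- If $Q$ is arbitrary, possibly singular, and an optimal solution lies within a known distance $R$ of the starting point, then multiples of the identity suffice in the Newton matrix. The iteration bound is unchanged, and $O(\log\frac n\epsilon+R\sqrt{\|Q\|/\epsilon})$ evaluations are used (Theorem 4.6).
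- For $\epsilon\le\kappa^{-4}$, every deterministic method needs at least $\min\{\frac{n(n+1)}4,\frac{\sqrt\kappa-1}{16}\log\frac n\epsilon\}-2$ evaluations in the worst case (Proposition 5.1).

We know of no earlier method that attains the counts in the last row of Table 1 simultaneously, but several ingredients are borrowed. The quadratic minorants are Nesterov's estimate sequences [16], with an averaging rule like that of Auslender and Teboulle [4]. The extra weight $\sqrt n$ on small eigenvalues follows Ai and Zhang [2]. Counting two kinds of work separately is the aim of gradient sliding [12, 13]. Keeping a factorization while the iterate stays in a local ball appears in [7], and stopping at the boundary of the ball is as in [18]. The barrier acts on the momentum much like the Hessian-driven damping of [3]. Other ways to cheapen Newton systems are inverse maintenance for explicit data [11] and learning a preconditioner from barrier gradients, with a number of queries that grows with the dimension [21].

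Our new step is to use $\Delta X\bullet\Delta Z$ as the link between the two methods. In [9] this product is nonnegative. Here it can be very negative, which forces short steps. We show that the error of the accelerated method then falls by enough to pay for those steps.

Section 2 describes the algorithm. Section 3 treats the kernel function and outlines the analysis, which is carried out in Section 4. Section 5 discusses the computational cost and the lower bound, and Section 6 concludes.

We use the following notation. The Frobenius norm is $\|\cdot\|$, and $\|Q\|$ is the induced operator norm. We put $\langle A,B\rangle_M=A\bullet M(B)$ and $\|A\|_M^2=\langle A,A\rangle_M$, and $M$ may be singular. Further,

$$\mathcal F=\{X\in\mathbf S^n:A_i\bullet X=b_i\ \forall i\},\qquad\mathcal L=\{X\in\mathbf S^n:A_i\bullet X=0\ \forall i\}.$$

The relation $A\equiv B$ means that $A-B$ is a linear combination of the $A_i$, and $t_+=\max\{t,0\}$. In asymptotic statements, $n\ge2$ and $0<\epsilon\le1$.

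## 2. The preconditioned primal-dual IPM algorithm for CQSDO

Apart from Remark 4.5 and Section 5, we do not use that $f$ is quadratic. We only assume that $f:\mathbf S^n\to\mathbf R$ is differentiable and that, for known $M\succeq0$ and $\kappa\ge1$,

$$\tfrac12\|W-Y\|_M^2\le f(W)-f(Y)-\nabla f(Y)\bullet(W-Y)\le\tfrac\kappa2\|W-Y\|_M^2\qquad(W,Y\in\mathcal F).\tag{3}$$

For CQSDO, (3) follows from (1), and a gradient $\nabla f(Y)=C+Q(Y)$ costs one evaluation of $Q$. As in [9], we are given a *strictly feasible* pair:

$$X^0\in\mathcal F,\qquad X^0\succ0,\qquad Z^0\equiv\nabla f(X^0),\qquad Z^0\succ0.$$

For $X,Z\succ0$ and $\mu>0$, the Nesterov–Todd scaling is

$$P=X^{\frac12}\big(X^{\frac12}ZX^{\frac12}\big)^{-\frac12}X^{\frac12},\qquad D=P^{\frac12},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu}.$$

Thus $V^2$ is similar to $XZ/\mu$. Scalar functions act on symmetric matrices through their eigenvalues, and we set

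$$\Psi(X,Z;\mu)=\Psi(V)=\mathrm{Tr}\,\psi(V),\qquad\delta=\|\psi'(V)\|.$$

The algorithm does not maintain the dual equation $Z\equiv\nabla f(X)$. It maintains the following weaker property.

**Definition 2.1**
A quadruple $(X,Z,U,e)\in\mathcal F\times\mathbf S^n\times\mathcal F\times\mathbf R$ is *certified* if

$$f(W)\ge f(X)+Z\bullet(W-X)+\tfrac12\|W-U\|_M^2-e\qquad\text{for all }W\in\mathcal F.\tag{4}$$

By (3), the quadruple $(X^0,Z^0,X^0,0)$ is certified. Taking $W=X$ in (4) gives $e\ge0$. If $Z\succeq0$, taking feasible $W$ gives

$$f(X)-p^*\le X\bullet Z+e.\tag{5}$$

We measure proximity by

$$\Phi=\Psi(X,Z;\mu)+\frac e\mu\ \ge0.$$

Put $a=1/(2\sqrt\kappa)\le\frac12$. The steps of the algorithm are grouped into *cycles*, and a clock $s\in[0,a]$ records the sum of the step sizes in the current cycle. To *open a cycle* means to set

$$s:=0,\quad E:=e,\quad S:=U-X,\quad Y:=X+aS,\quad H:=\nabla f(Y)-Z+\Big(1-a-\frac1a\Big)M(S).\tag{6}$$

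This is the only place where $f$ is accessed. The search direction solves

$$\begin{cases}A_i\bullet\Delta X=0,\quad1\le i\le m,\\[2pt] \sum_{i=1}^m\Delta y_iA_i+\Delta Z-\frac1aM(\Delta X)=H,\\[2pt] D_X+D_Z=-\psi'(V),\end{cases}\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\quad D_Z=\frac{D\Delta ZD}{\sqrt\mu}.\tag{7}$$

The matrix of (7) is that of [9] with $Q$ replaced by $M/a$. Eliminating $\Delta Z$ leaves the positive definite operator

$$\mathcal H(\Delta X)=\tfrac1aM(\Delta X)+P^{-1}\Delta XP^{-1}\tag{8}$$

restricted to $\mathcal L$, so (7) has a unique solution. A step of size $\alpha$ consists of the assignments

$$\begin{gathered}X:=X+\alpha\Delta X,\qquad Z:=Z+\alpha\Delta Z,\qquad U:=U+\frac\alpha a(\Delta X-S),\\ E:=E+\alpha\,\Delta X\bullet\Delta Z,\qquad s:=s+\alpha,\qquad e:=(1-s)E.\end{gathered}\tag{9}$$

During an *inner iteration*, the matrices $D$ and $V$, and hence the matrix of (7), are kept fixed. A cycle may extend over many inner iterations, and an inner iteration may contain many cycles.

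**Preconditioned primal-dual algorithm for CQSDO**

```
Input: M and κ satisfying (3); a threshold τ ≥ n; q = √τ; ε > 0; θ ∈ (0,1);
       a strictly feasible pair (X⁰, Z⁰) and μ⁰ > 0 with Ψ(X⁰, Z⁰; μ⁰) ≤ τ.
begin
  X := X⁰;  Z := Z⁰;  U := X⁰;  e := 0;  μ := μ⁰;
  while 7τμ > ε do                                   (outer iteration)
    μ := (1 − θ)μ;  open a cycle by (6);
    while Ψ(X, Z; μ) + e/μ > τ do                    (inner iteration)
      compute D and V, and factorize the matrix of (7);
      ρ := min{1, λ_min(V)}/80;  T := 0;  B_X := 0;  B_Z := 0;
      repeat
        if s = a then open a cycle by (6);
        solve (7);
        let α be the largest number in (0, min{a − s, 1/(2q) − T}]
            with ‖B_X + αD_X‖² + ‖B_Z + αD_Z‖² ≤ ρ²;
        take the step (9);
        T := T + α;  B_X := B_X + αD_X;  B_Z := B_Z + αD_Z;
      until T = 1/(2q) or ‖B_X‖² + ‖B_Z‖² = ρ²
    end
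  end
end
```

The step size is positive and is found from a scalar quadratic equation. Every step completes a cycle ($s=a$) or ends the inner iteration. Since $T\le1/(2q)$, an inner iteration has finitely many steps. The method is a *large-update* method when $\theta$ is a constant, for instance $\theta=\frac12$.

**Remark 2.2**
Every strictly feasible pair is admissible with $\mu^0=\lambda_{\min}(X^0Z^0)$ and $\tau=X^0\bullet Z^0/\mu^0\ge n$. Indeed, then $V\succeq I$, and $\psi(t)\le t^2/2$ for $t\ge1$.

We call the start *well-centered* if it is admissible with $\tau=O(n)$ and $\mu^0=O(1)$. The starting points of [9] are of this kind. There the barrier value at $\mu=1$ is $O(n)$, for a kernel with parameter $p=\Theta(\log n)$. That kernel is at least $\frac12(t-1)^2$, which gives $X^0\bullet Z^0=O(n)$. For $t\le1$ it is also at least $\frac{p-1}{p^2-p+1}\big(\exp(p/t-p)-1\big)-\frac12$, which bounds $\lambda_{\min}(X^0Z^0)$ below by a positive constant.

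## 3. Properties of the kernel function

The function (2) is twice continuously differentiable, with

$$\psi'(t)=t-\frac1t-\frac{q(1-t)_+^2}{t^4},\qquad\psi''(t)=1+\frac1{t^2}+\frac{2q(1-t)_+(2-t)}{t^5}.\tag{10}$$

It is therefore a kernel function.

**Lemma 3.1**

(i) $\psi''$ is decreasing, and $\psi''(t)\le4q/t^5$ for $0<t\le1$.

(ii) $2\psi(t)\le\psi'(t)^2$ and $t^2\le4\psi(t)+2$ for $t>0$.

(iii) $\psi(\beta t)\le\psi(t)+\frac12(\beta^2-1)t^2$ for $\beta\ge1$ and $t>0$.

(iv) The function $\xi\mapsto\psi(\exp\xi)$ is convex on $\mathbf R$.

*Proof.* (i) Each term of $\psi''$ in (10) is nonincreasing. For $t\le1$,
$$t^5\psi''(t)\le2t+4q(1-t)\le4q.$$

(ii) Since $\psi''\ge1$,
$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$
Since $\log u\le u/2$, we also have $4\psi(t)+2\ge2t^2-2\log t^2\ge t^2$.

(iii) The function $\psi(t)-t^2/2$ is decreasing.

(iv) Each of $\frac12\exp(2\xi)$, $-\xi$ and $(\exp(-\xi)-1)_+^3$ is convex. ∎

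For $V\succ0$, put $\nu=\min\{1,\lambda_{\min}(V)\}$ and $\bar\delta=\max\{q,\delta\}$.

**Lemma 3.2**
We have $q/\nu^4\le8\bar\delta$ and $\nu\bar\delta\ge q/2$.

*Proof.* Either $\nu=1$ or $\nu$ is an eigenvalue of $V$. In both cases $\delta\ge|\psi'(\nu)|\ge q(1-\nu)^2/\nu^4$. Moreover,
$$\nu^4+(1-\nu)^2\ge\nu^2-\tfrac14+(1-\nu)^2\ge\tfrac14.$$
Hence $2\bar\delta\ge q+\delta\ge q/(4\nu^4)$. The second claim is clear for $\nu\ge\frac12$. For $\nu<\frac12$, we have $\nu\delta\ge q(1-\nu)^2/\nu^3\ge2q$. ∎

**Lemma 3.3**
Let $B_X,B_Z\in\mathbf S^n$ satisfy $\omega:=(\|B_X\|^2+\|B_Z\|^2)^{1/2}\le\nu/80$. Then $V_1=V+B_X$ and $V_2=V+B_Z$ are positive definite, and $V_+=(V_1^{1/2}V_2V_1^{1/2})^{1/2}$ satisfies

$$\Psi(V_+)\le\Psi(V)+\tfrac12\psi'(V)\bullet(B_X+B_Z)+\tfrac18\bar\delta\,\omega.$$

*Proof.* All eigenvalues of $V$, $V_1$ and $V_2$ are at least $79\nu/80$.

We begin with an argument from [17]. The eigenvalues of $V_+$ are the singular values of $V_1^{1/2}V_2^{1/2}$. Order all eigenvalues decreasingly. By Horn's inequalities [10, Theorem 3.3.4],
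$$\prod_{i\le k}\lambda_i(V_+)\le\prod_{i\le k}\sqrt{\lambda_i(V_1)\lambda_i(V_2)}\qquad(1\le k\le n),$$
with equality for $k=n$. This is a majorization of the logarithms, so Lemma 3.1(iv) gives

$$\Psi(V_+)\le\sum_i\psi\Big(\sqrt{\lambda_i(V_1)\lambda_i(V_2)}\Big)\le\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big).\tag{11}$$

By Lemma 3.1(i), $\psi''\le K:=5q/\nu^5$ on $[79\nu/80,\infty)$. Let $(\xi_i,u_i)$ and $(\lambda_j,v_j)$ be orthonormal eigenpairs of $V_1$ and $V$. Then

$$\begin{aligned}\Psi(V_1)-\Psi(V)-\psi'(V)\bullet B_X&=\sum_{i,j}(u_i^\top v_j)^2\big[\psi(\xi_i)-\psi(\lambda_j)-\psi'(\lambda_j)(\xi_i-\lambda_j)\big]\\&\le\frac K2\sum_{i,j}(u_i^\top v_j)^2(\xi_i-\lambda_j)^2=\frac K2\|B_X\|^2.\end{aligned}$$

The same holds for $V_2$ and $B_Z$. Substituting in (11) gives the claim with last term $K\omega^2/4$. Finally, $K\omega\le q/(16\nu^4)\le\bar\delta/2$ by Lemma 3.2. ∎

The scheme of [5], which is used in [9], bounds $\|D_X\|$ and $\|D_Z\|$ by $\delta$. That requires $D_X\bullet D_Z\ge0$, which can fail for (7). We use the following scheme instead.

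Step 1. Show that all iterates are certified.

Step 2. Bound the change of $e$ in an inner iteration.

Step 3. Deduce two lower bounds for the decrease of $\Phi$.

Step 4. Bound $\Phi$ after an update of $\mu$.

Step 5. Count the iterations, gradients and solves.

Step 6. Treat the case where no operator $M$ is given.

## 4. Iteration bound of the large-update algorithm

We regard a step of size $\alpha$ as a motion lasting for a time $\alpha$, whose intermediate states are given by (9) with smaller step sizes. Then $\Delta X$ and $\Delta Z$ are piecewise constant velocities. The quantities $X,Z,U,e$ are continuous in time, including at the opening of a cycle.

**Step 1.** The first lemma uses only the first two equations of (7).

**Lemma 4.1**
If $(X,Z,U,e)$ is certified when a cycle is opened, then it is certified throughout that cycle.

*Proof.* Bars denote values at the opening, so $S=\bar U-\bar X\in\mathcal L$ and $Y=\bar X+aS\in\mathcal F$. Fix a clock value $s\in(0,a]$, and put

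$$\Gamma=U-\bar U\in\mathcal L,\qquad G=\nabla f(Y)-\bar Z+(1-a)M(S)=H+\tfrac1aM(S).$$

Integrating (7) and (9) over the cycle shows that $X,U\in\mathcal F$ and

$$X-\bar X=sS+a\Gamma,\qquad U-X=(1-s)S+(1-a)\Gamma,\qquad Z\equiv\bar Z+M(\Gamma)+sG.\tag{12}$$

By (7), $\Delta X\bullet\Delta Z=\frac1a\|\Delta X\|_M^2+H\bullet\Delta X$. Integrating this identity and applying the Cauchy–Schwarz inequality, we get

$$E-\bar e\ge\frac{\|X-\bar X\|_M^2}{as}+H\bullet(X-\bar X)=G\bullet(X-\bar X)+\langle\Gamma,S\rangle_M+\frac as\|\Gamma\|_M^2.\tag{13}$$

By (4) and (3), the functions

$$\begin{aligned}\bar\ell(W)&=f(\bar X)+\bar Z\bullet(W-\bar X)+\tfrac12\|W-\bar U\|_M^2-\bar e,\\ \ell_Y(W)&=f(Y)+\nabla f(Y)\bullet(W-Y)+\tfrac12\|W-Y\|_M^2\end{aligned}$$

are minorants of $f$ on $\mathcal F$. So is $\ell=(1-s)\bar\ell+s\ell_Y$. The difference $\ell_Y-\bar\ell$ is affine with gradient $G$. Hence $\ell$ has Hessian $M$, and $\nabla\ell(U)=\bar Z+M(\Gamma)+sG\equiv Z$. It follows that

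$$\ell(W)=\ell(X)+Z\bullet(W-X)+\tfrac12\|W-U\|_M^2-\tfrac12\|X-U\|_M^2\qquad(W\in\mathcal F).$$

To obtain (4), it therefore suffices to prove

$$f(X)-\ell(X)+\tfrac12\|X-U\|_M^2-e\le0.\tag{14}$$

Let $h=f-\ell_Y$. By (3), $h$ is convex on $\mathcal F$ and $0\le h(W)\le\frac{\kappa-1}2\|W-Y\|_M^2$. By (12),
$$X=\Big(1-\frac sa\Big)\bar X+\frac sa\Big(Y+\frac{a^2}s\Gamma\Big).$$
Since $1-\frac sa\le1-s$, this gives

$$h(X)\le(1-s)h(\bar X)+\frac{(\kappa-1)a^3}{2s}\|\Gamma\|_M^2.\tag{15}$$

Next, $f-\ell=h+(1-s)(\ell_Y-\bar\ell)$, and
$$(\ell_Y-\bar\ell)(X)=\bar e-\tfrac12\|S\|_M^2-h(\bar X)+G\bullet(X-\bar X).$$
Using (13), (15) and $e=(1-s)E$, we obtain

$$f(X)-\ell(X)-e\le\frac{(\kappa-1)a^3}{2s}\|\Gamma\|_M^2-(1-s)\Big(\tfrac12\|S\|_M^2+\langle\Gamma,S\rangle_M+\frac as\|\Gamma\|_M^2\Big).$$

Now add $\frac12\|(1-s)S+(1-a)\Gamma\|_M^2$ and complete the square. The left side of (14) is then at most

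$$-\frac{1-s}{2s}\|sS+a\Gamma\|_M^2+\frac a{2s}\Big[(\kappa-1)a^2-(2-a)(1-s)+\frac sa(1-a)^2\Big]\|\Gamma\|_M^2.$$

The bracket increases with $s$. At $s=a$ it equals $(\kappa-1)a^2-(1-a)\le\frac14-\frac12<0$. This proves (14). ∎

An update of $\mu$ does not change $(X,Z,U,e)$. By induction over the cycles, the quadruple is always certified. In particular, $E\ge e\ge0$ at all times.

**Step 2.** Consider one inner iteration that starts from $X,Z\succ0$. Let $T,B_X,B_Z$ have their final values, and put $\omega^2=\|B_X\|^2+\|B_Z\|^2$. Then

$$B_X=\int_0^TD_X,\qquad B_Z=\int_0^TD_Z,\qquad B_X+B_Z=-T\psi'(V).\tag{16}$$

Let $\eta$ and $\eta_+$ be the values of $e/\mu$ at the start and at the end of the iteration.

**Lemma 4.2**
We have
$$\eta_+\le\eta-\frac{T\eta}2+\frac{3T\delta^2}8-\frac{\omega^2}{8T}.$$

*Proof.* Except at finitely many times, the time derivative of $e=(1-s)E$ satisfies

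$$\dot e=-E+(1-s)\Delta X\bullet\Delta Z\le-e+\mu(1-s)D_X\bullet D_Z.$$

We have $4D_X\bullet D_Z=\delta^2-\|D_X-D_Z\|^2$ and $\frac12\le1-s\le1$. Hence

$$(1-s)D_X\bullet D_Z\le\frac{\delta^2}4-\frac{\|D_X-D_Z\|^2}8=\frac{3\delta^2}8-\frac{\|D_X\|^2+\|D_Z\|^2}4.$$

Integrating the resulting differential inequality gives

$$\eta_+\le\exp(-T)\,\eta+\frac{3T\delta^2}8-\frac{\exp(-T)}4\int_0^T\big(\|D_X\|^2+\|D_Z\|^2\big).$$

By (16) and the Cauchy–Schwarz inequality, the integral is at least $\omega^2/T$. Since $T\le\frac12$, we have $\frac12\le\exp(-T)\le1-\frac T2$, and the lemma follows. ∎

**Step 3.** Let $\Phi>\tau$ and $\Phi_+$ be the proximities before and after the inner iteration.

**Lemma 4.3**
The new iterates $X_+$ and $Z_+$ are positive definite, and

$$\Phi-\Phi_+\ge\max\Big\{\frac{\tau T}8,\ \frac{\sqrt\tau}{1280}\Big\}.$$

*Proof.* We have $X_+=\sqrt\mu\,D(V+B_X)D$ and $Z_+=\sqrt\mu\,D^{-1}(V+B_Z)D^{-1}$, with $\omega\le\rho=\nu/80$. By Lemma 3.3, both matrices are positive definite. Moreover, $X_+Z_+/\mu$ is similar to $V_+^2$. Thus Lemma 3.3 and (16) give

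$$\Psi(X_+,Z_+;\mu)\le\Psi(V)-\frac{T\delta^2}2+\frac{\bar\delta\omega}8.$$

Put $\Lambda=(\delta^2+4\eta)^{1/2}$. By Lemma 3.1(ii), $\Lambda^2\ge2\Phi>2\tau=2q^2$, and so $\Lambda\ge\bar\delta$. Adding the inequality of Lemma 4.2 and using $2\Lambda\omega\le T\Lambda^2+\omega^2/T$, we find

$$\Phi-\Phi_+\ge\frac18\Big(T\Lambda^2+\frac{\omega^2}T\Big)-\frac{\Lambda\omega}8\ge\frac1{16}\Big(T\Lambda^2+\frac{\omega^2}T\Big)\ge\max\Big\{\frac{\tau T}8,\ \frac{\bar\delta\omega}8\Big\}.$$

If the iteration ends with $T=1/(2q)$, the first term of the maximum equals $q/16$. Otherwise $\omega=\nu/80$, and the second term is at least $q/1280$ by Lemma 3.2. ∎

**Step 4.** Before every update of $\mu$, and at termination, we have $\Phi\le\tau$. Lemma 3.1(ii) gives $\mathrm{Tr}\,V^2\le4\Psi(V)+2n$. At these moments, therefore,

$$X\bullet Z+e=\mu\,\mathrm{Tr}\,V^2+e\le\mu(4\Phi+2n)\le6\tau\mu.\tag{17}$$

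The update divides $V$ by $\sqrt{1-\theta}$ and $\eta=e/\mu$ by $1-\theta$. By Lemma 3.1(iii), the proximity after the update is at most

$$\Psi(V)+\frac{\theta\,(2\Psi(V)+n)}{1-\theta}+\frac\eta{1-\theta}\le\frac{2\tau+n}{1-\theta}\le\frac{3\tau}{1-\theta}.\tag{18}$$

**Step 5.** Suppose that the proximity just after an update of $\mu$ is at most $\Phi_0$. Since $\Phi\ge0$, Lemma 4.3 bounds the number of inner iterations that follow. It also shows that their durations $T$ add up to at most $8\Phi_0/\tau$. Every cycle of the outer iteration, except possibly the last, has duration $a=1/(2\sqrt\kappa)$. Hence the outer iteration has at most

$$\frac{1280\,\Phi_0}{\sqrt\tau}\ \text{ inner iterations}\qquad\text{and}\qquad1+\frac{16\sqrt\kappa\,\Phi_0}\tau\ \text{ cycles}.\tag{19}$$

We can now state the main result.

**Theorem 4.4**
Let $f$ satisfy (3); for CQSDO it suffices that $M\preceq Q\preceq\kappa M$. Let $(X^0,Z^0)$ be strictly feasible with $\Psi(X^0,Z^0;\mu^0)\le\tau$, where $\tau\ge n$ and $q=\sqrt\tau$. For $0<\theta<1$ and $0<\epsilon<7\tau\mu^0$, put
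$$N=\Big\lceil\frac1\theta\log\frac{7\tau\mu^0}\epsilon\Big\rceil.$$
Then the algorithm returns $X\in\mathcal F$ and $Z$, both positive definite, with

$$f(X)-p^*\le X\bullet Z+e\le\epsilon.$$

It uses at most

1. $\dfrac{3840\sqrt\tau}{1-\theta}\,N$ inner iterations, each with one factorization of the matrix of (7);
2. $\dfrac{49\sqrt\kappa}{1-\theta}\,N$ evaluations of $\nabla f$;
3. $\dfrac{3840\sqrt\tau+49\sqrt\kappa}{1-\theta}\,N$ solves of (7).

In particular, for fixed $\theta$, $\tau=O(n)$ and $\mu^0=O(1)$, these three numbers are

$$O\Big(\sqrt n\log\frac n\epsilon\Big),\qquad O\Big(\sqrt\kappa\log\frac n\epsilon\Big),\qquad O\Big((\sqrt n+\sqrt\kappa)\log\frac n\epsilon\Big).$$

*Proof.* Since $7\tau\mu^0(1-\theta)^N\le\epsilon$, there are at most $N$ outer iterations. Each cycle uses one gradient, so (18) and (19) give items 1 and 2. Every solve is followed by a step that ends an inner iteration or completes a cycle, which gives item 3. Positive definiteness follows from Lemma 4.3. The accuracy follows from Lemma 4.1, (5) and (17). ∎

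**Remark 4.5**
For CQSDO, the output $Z$ is the slack matrix of an $\epsilon$-optimal solution of $(\mathcal D)$. By (4), the convex quadratic $f(W)-Z\bullet W$ is at least $f(X)-\epsilon$ on $\mathcal F$. It therefore has a minimizer $\hat X$ on $\mathcal F$, with a multiplier $\hat y$. The triple $(\hat X,\hat y,Z)$ is feasible for $(\mathcal D)$, and its objective value is $f(\hat X)-Z\bullet\hat X\ge f(X)-\epsilon$.

For general $M$, the algorithm does not compute $\hat X$. For $M=Q$, the setting of [9], it does. In that case $f(W)-Z\bullet W-\frac12\|W-U\|_M^2$ is affine and bounded below on $\mathcal F$, hence constant, and so one can take $\hat X=U$.

**Step 6.** If $Q$ is singular, there may be no simple operator satisfying (1). We now replace (3) by

$$0\le f(W)-f(Y)-\nabla f(Y)\bullet(W-Y)\le\tfrac L2\|W-Y\|^2\qquad(W,Y\in\mathcal F).\tag{20}$$

Every CQSDO problem satisfies (20) with $L=\|Q\|$. Suppose that $(\mathcal P)$ has an optimal solution $X^*$ with $\|X^*-X^0\|\le R$, where $R>0$. While the barrier parameter equals $\mu$, we run the algorithm with

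$$\sigma=\frac{\tau\mu}{R^2},\qquad f_\sigma(W)=f(W)+\frac\sigma2\|W-X^0\|^2,\qquad M(W)=\sigma W,\qquad\kappa=1+\frac L\sigma.$$

These data satisfy (3), and $\nabla f_\sigma(X^0)=\nabla f(X^0)$. Immediately before each update of $\mu$, we perform in this order

$$e:=e+\frac{\theta\sigma}{2(1-\theta)}\|U-X^0\|^2,\qquad U:=X^0+\frac{U-X^0}{1-\theta}.\tag{21}$$

We then update $\mu,\sigma,\kappa,a$ and open a cycle as before.

**Theorem 4.6**
Assume (20), and let $L$ and the distance bound $R$ be known. Let $\theta$ be fixed, and let the start be as in Theorem 4.4 with $\tau=O(n)$ and $\mu^0=O(1)$. Then the modified algorithm returns $X\in\mathcal F$ with $X\succ0$ and $f(X)-p^*\le\epsilon$, using

$$O\Big(\sqrt n\log\frac n\epsilon\Big)\ \text{ inner iterations}\qquad\text{and}\qquad O\Big(\log\frac n\epsilon+R\sqrt{\frac L\epsilon}\Big)\ \text{ evaluations of }\nabla f.$$

The number of solves is at most the sum of these two numbers.

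*Proof.* For $f_\sigma$, inequality (4) reads

$$f(W)\ge f(X)+Z\bullet(W-X)-\sigma(U-X^0)\bullet(W-X^0)+\frac\sigma2\|X-X^0\|^2+\Big(\frac\sigma2\|U-X^0\|^2-e\Big).$$

Applying (21) and replacing $\sigma$ by $(1-\theta)\sigma$ changes neither $\sigma(U-X^0)$ nor the last bracket. The term $\frac\sigma2\|X-X^0\|^2$ does not increase. So the quadruple is certified for the new data, and Lemmas 4.1–4.3 apply in every outer iteration.

Before (21) is applied, and at termination, (17) holds. Taking $W=X^*$ in (4) for $f_\sigma$ then gives

$$f(X)-p^*+\frac\sigma2\|X^*-U\|^2\le\frac{\sigma R^2}2+X\bullet Z+e\le\frac{13}2\tau\mu.$$

At termination this proves the accuracy. Since $f(X)\ge p^*$, it also gives
$$\|U-X^0\|^2\le(1+\sqrt{13})^2R^2\le22R^2.$$
Thus (21) increases $e$ by at most $11\tau\mu/(1-\theta)$. Together with (18), this shows that (19) holds with $\Phi_0=14\tau/(1-\theta)^2$.

Each of the $O(\log\frac n\epsilon)$ outer iterations therefore has $O(\sqrt n)$ inner iterations and $O\big(1+R\sqrt{L/(\tau\mu)}\big)$ cycles. The values of $\mu$ decrease geometrically, and the last one exceeds $(1-\theta)\epsilon/(7\tau)$. Summing over them gives the number of gradients. The solves are counted as in Theorem 4.4. ∎

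## 5. Computational cost

We report operation counts only; no numerical experiments were made. We use classical matrix arithmetic and, as usual, charge $O(n^3)$ operations for a spectral decomposition.

Let $M(W)=\Omega W\Omega$ with $\Omega\succeq0$, which includes the nonnegative multiples of the identity. As in [20], the operator (8) is then easy to invert. Choose $B$ with $B^\top P^{-1}B=I$ and $B^\top\Omega B=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Then

$$\big(B^\top\mathcal H(BWB^\top)B\big)_{ij}=\Big(1+\frac{\lambda_i\lambda_j}a\Big)W_{ij},$$

so applying $\mathcal H^{-1}$ costs $O(n^3)$. Forming and factorizing the Schur complement $\big(A_i\bullet\mathcal H^{-1}(A_j)\big)_{i,j}$ costs $O(mn^3+m^2n^2)$, as for linear SDO. Each solve costs $O(n^3+mn^2)$.

Let $c_Q$ be the cost of one evaluation of $Q$. From a well-centered start, Theorem 4.4 gives the total

$$O\Big(\big[\sqrt n\,(n^3+mn^3+m^2n^2)+\sqrt\kappa\,(c_Q+n^3+mn^2)\big]\log\frac n\epsilon\Big).$$

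For example, let $m=n$, and let $Q$ be dense with known spectral bounds of ratio $\kappa=n$. The total is then $O(n^{4.5}\log\frac n\epsilon)$, the standard bound for a linear SDO problem of the same size. The two nested methods of Table 1 give $\tilde O(n^5)$. The method of [9] with dense factorizations gives $\tilde O(n^{6.5})$.

Finally, we bound the number of evaluations from below. The proof adapts the classical construction of [15, 16] to a perfectly centered start.

**Proposition 5.1**
Let $n\ge2$, $\kappa>1$ and $0<\epsilon\le\kappa^{-4}$. Consider the CQSDO problems with $m=0$ for which (1) holds with $M(W)=\sqrt n\,W$ and $X^0=Z^0=I$ is strictly feasible. Suppose that a deterministic method, given $C$ and at most $k$ evaluations of $Q$, finds $X\succeq0$ with $f(X)-p^*\le\epsilon$ on each of them. Then

$$k+2\ge\min\Big\{\frac{n(n+1)}4,\ \frac{\sqrt\kappa-1}{16}\log\frac n\epsilon\Big\}.$$

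*Proof.* Put $d=n(n+1)/2$ and $r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. We may assume that $2k+4\le d$ and that exactly $k$ evaluations are made.

Let $J_0$ be the tridiagonal matrix of order $d$ with diagonal $(2,\dots,2,2-r)$ and off-diagonal entries $-1$. Put $J=I_d+\frac{\kappa-1}4J_0$. Gershgorin's theorem gives $I_d\preceq J\preceq\kappa I_d$. Since $r+r^{-1}-2=\frac4{\kappa-1}$,

$$J\,(r,r^2,\dots,r^d)^\top=\tfrac{\kappa-1}4\,(1,0,\dots,0)^\top.$$

Given an orthonormal basis $F_1=I/\sqrt n,F_2,\dots,F_d$ of $\mathbf S^n$, let $Q$ have the matrix $\sqrt n\,J$ in this basis, and put $C=I-Q(I)$. Then (1) holds and $\nabla f(I)=I$. The unconstrained minimizer of $f$ is

$$X^*=I-Q^{-1}(I)=I-\frac4{\kappa-1}\sum_{j=1}^dr^jF_j.$$

Since $\|Q^{-1}(I)\|\le1$, we have $X^*\succeq0$, so $X^*$ solves $(\mathcal P)$.

We choose the basis while the method runs. Fix $F_2$ in advance, which determines $C$. At the $i$-th query, choose $F_{2i+1}$ so that the query lies in the span of $F_1,\dots,F_{2i+1}$, and then choose any admissible $F_{2i+2}$. Because $J$ is tridiagonal, the answer does not depend on later choices. Finally, choose $F_{2k+3}$ so that the output $X$ lies in the span of $F_1,\dots,F_{2k+3}$, and complete the basis.

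On the resulting problem,

$$\epsilon\ge f(X)-p^*\ge\frac{\sqrt n}2\big((X-X^*)\bullet F_{2k+4}\big)^2\ge\frac{\sqrt n}{\kappa^2}\,r^{4k+8}.$$

Since $\kappa^2\le\epsilon^{-1/2}$, this gives $(4k+8)\log\frac1r\ge\frac12\log\frac n\epsilon$. The claim follows from $\log\frac1r\le\frac2{\sqrt\kappa-1}$. ∎

## 6. Conclusion

From a strictly feasible, well-centered start, our large-update method solves CQSDO in $O(\sqrt n\log\frac n\epsilon)$ iterations, with Newton matrices that contain only a $\kappa$-approximation of $Q$. The approximation adds $O(\sqrt\kappa\log\frac n\epsilon)$ evaluations and solves to the whole run. In the range stated in the abstract, no deterministic method uses fewer evaluations in order. The same counts hold for every objective satisfying (3).

We have not optimized the constants or the step sizes. Practical step-size rules, adaptive estimation of $\kappa$ and infeasible starting points remain to be studied.
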